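# A Tight Approximation Curve for One-Hop Budgeted Edge Data Caching with Disk Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*—In *budgeted edge data caching* (BEDC), an app vendor places a limited number of replicas on linked edge servers to reduce its users' retrieval latency. Xia et al. proved the approximation ratio $\frac{\alpha}{\alpha+1}(1-1/e)$ for this problem, and the classical greedy ratio $1-1/e$ is optimal in the worst case. We go beyond both when the coverage areas are disks, with arbitrary radii and an arbitrary link graph. Suppose that a fraction $p$ of the users served by an optimal strategy find the data on a server that covers them. For one-hop retrieval and every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected ratio at least $\rho(p)-\varepsilon$, where $\rho(p)=1-(1-p)e^{p-1}/(1+p)$. This curve increases strictly from $1-1/e$ to $1$, and the algorithm need not know $p$. For every rational $p\in(0,1)$, we prove that achieving $\rho(p)+\varepsilon$ is $\mathcal{NP}$-hard, even for unit disks linked by a tree. The algorithm extends to any fixed hop limit, for which we do not claim tightness.**

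***Keywords*—mobile edge computing, data caching, maximum coverage, approximation algorithm, hardness of approximation**

## I. Introduction

Mobile edge computing lets an app vendor keep popular data at base stations near its users. A user can read a replica directly from a server that covers it, or fetch it more slowly over a link between two servers. Storage must be paid for, so the vendor has to decide where a limited number of replicas will save the most latency.

Xia et al. [1] formalized this decision as the *budgeted edge data caching* (BEDC) problem. In their basic setting, a direct hit is worth 2 and a hit over one link is worth 1. Their main theorem states that the algorithm $\alpha$-BEDC obtains at least $\frac{\alpha}{\alpha+1}(1-1/e)$ of the optimal benefit. The benefit is a coverage function, so the greedy algorithm already obtains $1-1/e$ [2]. No larger constant holds for all instances unless $\mathcal P=\mathcal{NP}$ [3]. Further progress must therefore use some property of the instance.

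Geometry is a natural candidate. Maximum coverage by disks has an approximation scheme [4], and $1-1/e$ can be exceeded for many other geometric families [5]. However, these results restrict the *whole* set system. In BEDC only the direct hits are geometric, while the links can encode any set system. Both kinds of hit are bought with the same replicas, so they cannot be optimized separately.

We determine exactly how much the geometric part helps in the one-hop setting. The answer depends on the *local share* $p$, the fraction of the served users that an optimal strategy serves directly. For example, suppose that an optimal strategy serves 90 users, 45 of them directly, for a benefit of 135. The ratio of [1] with $\alpha=2$ promises about 57, and $1-1/e$ promises about 85. With disk coverage, our ratio promises about 107.

The contributions are as follows.

- We give a randomized algorithm, Block-BEDC. For one-hop BEDC with disk coverage and arbitrary links, its expected ratio is at least $\rho(p)-\varepsilon$ (Theorem 9), where
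$$\rho(p)=1-\frac{(1-p)e^{p-1}}{1+p}.\tag{1}$$
- We prove a matching hardness result in the same setting for every rational $p\in(0,1)$ (Theorem 1).
- We prove a more general guarantee for any fixed hop limit and arbitrary coverage sets. It is stated in terms of given disk-shaped parts of those sets (Theorem 8).

Section II states the problem and proves the hardness result. Section III develops the algorithm. Section IV compares its guarantee with earlier ones, Section V discusses related work, and Section VI concludes.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $V$, $N$ | set and number of servers |
| $M$, $K$ | set and number of users |
| $B$, $D$ | budget and distance threshold |
| $M_v$, $L_v$ | users covered by server $v$, and the core of $v$ |
| $H_h(S)$ | number of users within $h$ hops of strategy $S$ |
| $Y(S)$ | number of users in the cores of $S$ |
| $Z(S)$, $\mathrm{OPT}$ | benefit of $S$, and the optimal benefit |

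## II. Problem Formulation

### A. Problem Statement

An instance consists of a link graph $G=(V,E)$, a set $M_v\subseteq M$ of covered users for each server $v$, and an integer budget $B\le N$. A *strategy* is a set $S\subseteq V$, and it is *feasible* if $|S|\le B$. The threshold $D\ge2$, written $\mathcal D_T$ in [1], is a fixed integer. The one-hop setting is $D=2$.

Let $V_h(m)$ be the set of servers at most $h$ hops from some server that covers user $m$. Let $H_h(S)$ count the users $m$ with $S\cap V_h(m)\ne\emptyset$. A user whose nearest replica is $h$ hops away gains $\max\{D-h,0\}$, so the total benefit is
$$Z(S)=\sum_{h=0}^{D-1}H_h(S).\tag{2}$$
BEDC asks for a feasible strategy of maximum benefit $\mathrm{OPT}$, which we assume to be positive. The *local share* of $S$ is $H_0(S)/H_{D-1}(S)$.

A *core system* is a family of sets $L_v\subseteq M_v$ with the following property: the users can be placed in the plane so that each $L_v$ is exactly the set of users in some closed disk. Cores may be empty and may overlap arbitrarily. We write $Y(S)=|\bigcup_{v\in S}L_v|$.

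An instance has *disk coverage* if the sets $M_v$ themselves form a core system. Other instances have core systems too, since any pairwise disjoint subsets of the sets $M_v$ form one. Our algorithm reads only the sets $L_v$ and needs no coordinates.

### B. Problem Hardness

We first show that the curve (1) cannot be exceeded.

**Theorem 1.** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$. For BEDC with $D=2$, coverage by unit disks, and a tree as the link graph, it is $\mathcal{NP}$-hard to distinguish the following cases:*

1. *$\mathrm{OPT}=(1+p)K$, and some optimal strategy has local share exactly $p$;*
2. *$\mathrm{OPT}\le(\rho(p)+\varepsilon)(1+p)K$.*

*Proof:* We reduce from projection games. Such a game is a biregular bipartite multigraph with sides $A,R$, alphabets $\Sigma,\Sigma'$, and a map $\pi_\omega:\Sigma\to\Sigma'$ on each edge $\omega$. A labeling satisfies $\omega=(a,r)$ if $\pi_\omega$ sends the label of $a$ to the label of $r$. The *value* is the largest fraction of edges satisfied by one labeling. For every $\eta>0$ there are constant-size alphabets for which it is $\mathcal{NP}$-hard to distinguish value 1 from value at most $\eta$ [6], [7].

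*Parameters.* Put $q=1-p$, $\kappa=(1+e^q)/q$ and $\gamma=\min\{\varepsilon/7,\ e^q-1-q\}$. Choose a rational $\beta\in[\kappa/q,\ \kappa/q+\gamma]$. Choose an integer $k\ge1+(1+\beta)/\gamma$ such that $t=qk$ is an integer. Set
$$Q=\lceil t(1+\beta)/\gamma\rceil,\qquad d=tQ,\qquad n=\lceil t^2/\gamma^2\rceil .$$
Finally, choose $\eta$ so that $(t^2Q^2+tQd^2/\gamma^2)\eta\le\gamma$.

*Preparing the game.* For $\theta:A\to[0,1]$, let $\bar\theta(r)$ be the mean of $\theta(a)$ over the edges $(a,r)$ at $r$. We arrange that
$$\mathbb E_r\big(\bar\theta(r)-\mathbb E\theta\big)^2\le1/n\quad\text{for every }\theta.\tag{3}$$
To do so, replace $A$ by $A^n$ and $\Sigma$ by $\Sigma^n$. For each $i$, the tuple $(a_1,\dots,a_n)$ inherits all edges of $a_i$, with their maps applied to the $i$th label. The game remains biregular, and value 1 is preserved. The value cannot increase, because an old vertex can be labeled by inserting it at a random position of a random tuple.

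Let $\theta_i(a)=\mathbb E[\theta\mid a_i=a]$. The coordinates are independent, so $\sum_i\operatorname{Var}\theta_i\le\operatorname{Var}\theta\le1$. Since $\bar\theta(r)$ is the average of $\frac1n\sum_i\theta_i$ over the old edges at $r$, Jensen's inequality gives (3).

Next, duplicate the vertices uniformly on each side, joining all copies of the two ends of each edge. This preserves biregularity, the value and (3). With polynomially many copies we can arrange that $|R|\,k^{|\Sigma'|}=\beta|A|$.

*Construction.* There is one user $(r,\phi,\omega_1,\dots,\omega_t)$ for each $r\in R$, each map $\phi:\Sigma'\to[k]$, and each sequence of edges $\omega_i=(a_i,r)$ at $r$. There are four kinds of server.

- A *home* $(r,\phi)$ covers all users whose first two entries are $r,\phi$. There are $\beta|A|$ homes.
- A *remote* $(a,\sigma)\in A\times\Sigma$ covers no user. It is *attached* to a user if $a=a_i$ and $\phi(\pi_{\omega_i}(\sigma))=i$ for some $i\le t$.
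- Each attachment has its own *relay*, which covers only that user and is linked only to that remote.
- Each home is linked to its own *dummy*, which covers no user.

Join all remotes and dummies in a path, so that $G$ is a tree. The budget is $B=(p\beta+1)|A|$, which is an integer. The instance has polynomial size.

To realize it with unit disks, place the homes far apart. Put the users of each home at distinct rational points on the circle of radius $1/2$ around it. Put each relay at distance $3/2$ from the home, on the ray through its user. The relay's disk then touches the circle only at that user. Place all other servers far from every user.

A selected relay or dummy can be replaced by the corresponding home without loss, so we consider only strategies made of homes and remotes. Suppose that a feasible strategy $S$ omits a fraction $x$ of the homes and selects $\ell|A|$ remotes. Then
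$$H_0(S)=(1-x)K,\qquad 0\le\ell\le1+\beta(x-q)\le1+\beta.\tag{4}$$

*Games of value 1.* Let $\chi$ be a satisfying labeling. Select all remotes $(a,\chi(a))$ and all homes $(r,\phi)$ with $\phi(\chi(r))>t$. This uses exactly $B$ servers and serves $pK$ users directly. Every other user has $\phi(\chi(r))=i$ for some $i\le t$, and is attached to $(a_i,\chi(a_i))$. The benefit is therefore $(1+p)K$, and the local share is $p$.

This strategy is optimal. If $x\ge q$, then $Z(S)\le(1-x)K+K\le(1+p)K$. If $x<q$, note that each remote is attached to at most $qK/|A|$ users. By (4) and $q\beta\ge2$,
$$Z(S)/K\le2(1-x)+q\ell\le2(1-x)+q+q\beta(x-q)\le2-q=1+p .$$

*Games of value at most $\eta$.* Let $\Lambda(a)$ be the set of labels $\sigma$ with $(a,\sigma)\in S$. Let $F_r(\phi)$ indicate that the home $(r,\phi)$ is omitted, and put $x_r=\mathbb E_\phi F_r$. Write $F_r=\sum_{J\subseteq\Sigma'}F_r^J$ for its orthogonal (Efron–Stein) decomposition on the uniform product space $[k]^{\Sigma'}$. Define
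$$I_r=\Big\{b\in\Sigma':\sum_{J\ni b,\ |J|\le d}\|F_r^J\|_2^2>\gamma^2/d\Big\}.$$
The inner sums add up to at most $d$ over all $b$, so $|I_r|\le d^2/\gamma^2$.

Draw a uniform user and put $P_i=\pi_{\omega_i}(\Lambda(a_i))$. Call $(r,\omega_1,\dots,\omega_t)$ *good* if all $|\Lambda(a_i)|\le Q$ and the sets $P_1,\dots,P_t,I_r$ are pairwise disjoint.

By Markov's inequality, some list has more than $Q$ labels with probability at most $t\ell/Q\le\gamma$. To bound the other failures, label each $a$ uniformly from $\Lambda(a)$, and label each $r$ in one of two ways. An empty list gives an arbitrary label.

- Choose a random edge at $r$ and project a random label from its left list. This labeling has expected value at most $\eta$. Hence, for $i\ne j$, the probability that both lists have size at most $Q$ and $P_i\cap P_j\neq\emptyset$ is at most $Q^2\eta$.
- Choose a uniform label from $I_r$. In the same way, the probability that $|\Lambda(a_i)|\le Q$ and $P_i\cap I_r\ne\emptyset$ is at most $Qd^2\eta/\gamma^2$.

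By the choice of $\eta$, the tuple is good with probability at least $1-2\gamma$.

Fix a good tuple, and let $F'(\phi)$ indicate that $\phi(b)\ne i$ for all $i\le t$ and $b\in P_i$. The user is unserved exactly when $F_r(\phi)F'(\phi)=1$. Put $\theta(a)=(1-1/k)^{|\Lambda(a)|}$. The sets $P_i$ are disjoint, so $\mathbb E_\phi F'\ge\prod_i\theta(a_i)$. Moreover, $F'$ depends only on the coordinates in $P=\bigcup_iP_i$, which has size at most $d$ and avoids $I_r$. Thus
$$|\operatorname{Cov}_\phi(F_r,F')|\le\Big(\sum_{\emptyset\ne J\subseteq P}\|F_r^J\|_2^2\Big)^{1/2}\le\gamma .$$
Averaging over all tuples gives
$$1-\frac{H_1(S)}K\ \ge\ \mathbb E_r\big[x_r\bar\theta(r)^t\big]-3\gamma\ \ge\ x(\mathbb E\theta)^t-4\gamma\ \ge\ xe^{-q\ell}-5\gamma.\tag{5}$$
The second step uses (3) and $t/\sqrt n\le\gamma$. The third uses Jensen's inequality $\mathbb E\theta\ge(1-1/k)^\ell$ and the bound $(1-1/k)^{kq\ell}\ge e^{-q\ell}-\ell/(k-1)$.

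It remains to optimize the split of the budget. Put
$$\mu(x)=q+\kappa(x-q),\qquad \Psi(x)=x\big(1+e^{-\mu(x)}\big).$$
By (4), $0\le q\ell\le\mu(x)+\gamma$. Differentiation gives $\Psi'(q)=0$ and $\Psi''(x)=\kappa e^{-\mu(x)}(\kappa x-2)$. Both $q$ and $x$ lie in the half-line on which $\Psi$ is convex, because $\kappa q\ge2$ and
$$\kappa x=\mu(x)+1+e^q-q\ge1+e^q-q-\gamma\ge2 .$$
Consequently,
$$x(1+e^{-q\ell})\ge e^{-\gamma}\Psi(x)\ge e^{-\gamma}\Psi(q)\ge q(1+e^{-q})-2\gamma .$$
Together with (4) and (5), this yields
$$Z(S)/K\le2-q-qe^{-q}+7\gamma=(1+p)\rho(p)+7\gamma,$$
which gives the second case. ■

## III. Strategy Formulation

Rounding every server independently can lose a $1/e$ fraction of the hits of both kinds. We instead group users into blocks and draw a small set of servers jointly for each block. If a user's direct hit is supplied within its own block, the rounding preserves its probability. Different blocks remain independent, which controls the hits obtained over links.

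### A. Optimization Model

We first construct the blocks and then state a linear program on them. Fix a core system. A *string graph* is an intersection graph of curves in the plane. The next lemma collects standard facts about disks, using the sampling argument of Clarkson and Shor [8].

**Lemma 2.** *Let $X\subseteq V$ and $U\subseteq M$, and let $k\ge2$. The sets $L_v\cap U$, $v\in X$, have the following properties.*

*(a) Their intersection graph is a string graph, and their VC-dimension is at most 4.*

*(b) If each user lies in at most $k$ of them, the intersection graph has at most $9k|X|$ edges.*

*(c) If each has at most $k$ users, at most $9k|U|$ pairs of users lie in a common set.*

*Proof:* Let the disk of $v$ have center $c_v$ and radius $r_v$. If $m\in L_v\setminus L_u$ and $m'\in L_u\setminus L_v$, then the segments $c_vm$ and $c_um'$ are disjoint. Otherwise the triangle inequality would give
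$$r_v+r_u<|c_vm'|+|c_um|\le|c_vm|+|c_um'|\le r_v+r_u .$$
Represent each nonempty $L_v\cap U$ by a curve tracing the segments from $c_v$ to its users. Two such curves meet exactly when the sets meet, so the intersection graph is a string graph.

Now define two auxiliary graphs. The first joins two servers of $X$ if some user of $U$ lies in exactly their two sets. The second joins two users of $U$ if some set consists of exactly those two. Draw each edge along the two segments through its witness. In both graphs, vertex-disjoint edges have disjoint drawings, and this survives a small perturbation into general position. By the Hanani–Tutte theorem [9], a graph drawn so that vertex-disjoint edges cross an even number of times is planar. Hence both graphs are planar for all $X$ and $U$. Five shattered users would give a $K_5$, which completes (a).

For (b), retain each server with probability $1/k$. An edge of the intersection graph becomes an edge of the first auxiliary graph with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$. That graph has at most $3|X|/k$ edges in expectation, and (b) follows. Sampling users proves (c) in the same way. ■

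We also need a weak form of the shallow packing lemma of Dutta, Ezra and Ghosh [10]. A proof is included for completeness.

**Lemma 3.** *Let $s>0$ and $0<\delta\le1/4$. Suppose that the sets $T_v=L_v\cap U$, $v\in X$, have size at most $s$, and that $|T_v\triangle T_u|>\delta s$ for distinct $u,v\in X$. Then $|X|=O(1+\delta^{-15}|U|/s)$.*

*Proof:* Let $a=\lceil C\delta^{-3}\rceil$ for a large constant $C$. Draw independent uniform users from $U$, where the number of draws is Poisson with mean $a|U|/s$. Let $A$ be the set drawn. Call $v$ *good* if $|T_v\cap A|\le4a$ and $A$ meets every set $T_v\setminus T_u$ of size greater than $\delta s/2$.

The first condition fails with probability at most $1/4$. The second is vacuous unless $|T_v|>\delta s/2$. In that case the number of draws in $T_v$ is Poisson with mean at least $a\delta/2$. The net theorem of Haussler and Welzl [11] states that, in bounded VC-dimension, $O(\delta^{-1}\log\delta^{-1})$ uniform draws meet all sets of relative size at least $\delta/2$ with probability at least $7/8$. Applying it inside $T_v$, for large $C$ the second condition also fails with probability at most $1/4$. Thus at least $|X|/2$ servers are good in expectation.

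Distinct good servers have distinct traces on $A$, each of size at most $4a$. Call two users of $A$ adjacent if they share such a trace. By Lemma 2(c), applied to every subset of $A$, we can order $A$ so that each user has $O(a)$ later neighbors. By Lemma 2(a) and Sauer's lemma, only $O(a^4)$ of the traces have a given first user. So there are at most $1+O(a^4)|A|$ good servers. Taking expectations proves the lemma. ■

From now on, $1/\varepsilon\ge2$ is an integer.

**Lemma 4.** *There is an integer $\tau=\mathrm{poly}(1/\varepsilon)$ with the following property. Let $W>0$ and $U\subseteq M$ satisfy $|U|\le W/\varepsilon$ and $|L_v\cap U|\le W/(\varepsilon B)$ for all $v$. In expected polynomial time, we can partition $U$ into $O(N)$ possibly empty blocks $U_j$ such that every feasible strategy $O$ has a partition into sets $O_j$ of size at most $\tau$ with*
$$\sum_j\Big|\Big(U_j\cap\bigcup_{v\in O}L_v\Big)\setminus\bigcup_{v\in O_j}L_v\Big|\le3\varepsilon W.\tag{6}$$

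*Proof:* Put $s=W/(\varepsilon B)$ and $T_v=L_v\cap U$. Greedily choose a maximal $X\subseteq V$ whose sets pairwise differ in more than $\varepsilon^2s$ users. Each server $v$ then has a representative $\hat v\in X$ with $|T_v\triangle T_{\hat v}|\le\varepsilon^2s$. Since $|U|\le sB$, Lemma 3 gives $|X|\le\lambda B$ for an integer $\lambda=\mathrm{poly}(1/\varepsilon)$.

Discard the users that lie in more than $f=\lambda/\varepsilon^2$ of the sets $T_v$, $v\in X$. There are at most $|X|s/f\le\varepsilon W$ such users. Form the intersection graph on $X$ with respect to the remaining users. By Lemma 2, each of its $n$-vertex induced subgraphs is a string graph with at most $9fn$ edges.

In a string graph with $n\ge2$ vertices and $n'$ edges, deleting $O(\sqrt{n'})$ suitable vertices leaves components of size at most $2n/3$ [12]. Such a set can be found in randomized polynomial time by [13, Theorem 1.1], because string graphs exclude the subdivided $K_5$ as an induced minor. We check the output and repeat on failure.

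Apply this recursively to all components with more than $\tau$ vertices. A split of an $n$-vertex component deletes $O(\sqrt{f/n})$ vertices per vertex of the component. These charges form a geometric series, so $O(\sqrt{f/\tau})|X|$ vertices are deleted in total. For a suitable $\tau=O(f\lambda^2/\varepsilon^4)$, this is at most $\varepsilon^2B$. Discard also the users in the sets of the deleted vertices. There are at most $\varepsilon^2Bs=\varepsilon W$ of them.

For each remaining component $X_j$, let $U_j$ consist of the undiscarded users in $\bigcup_{v\in X_j}T_v$. These blocks are disjoint. Put the rest of $U$ in one more block, and add $B$ empty blocks.

Given $O$, form $O_j$ by choosing one $v\in O$ with $\hat v=u$ for each $u\in X_j$ that has such a $v$. Assign the other servers of $O$ to distinct added empty blocks. Consider an undiscarded user $m\in T_v$ with $v\in O$, and suppose that $m\notin\bigcup_{u\in O}(T_u\triangle T_{\hat u})$. Then $m\in T_{\hat v}$, so $\hat v$ belongs to some $X_j$ and $m\in U_j$. The core of the server chosen for $\hat v$ also contains $m$. Hence (6) counts at most $2\varepsilon W+B\varepsilon^2s=3\varepsilon W$ users. ■

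We can now state the linear program. Its data are a set $M'\subseteq M$, blocks $U_j$ partitioning some $U\subseteq M'$, integer targets $n_*,n_0,\dots,n_{D-1}$, and a vector $w\in\mathbb R^{M'}$. For each block $j$ and each $C\subseteq V$ with $|C|\le\tau$, a variable $x_{j,C}\ge0$ is the probability that block $j$ selects $C$. Write
$$P_j(m,h)=\sum_{C:\,C\cap V_h(m)\ne\emptyset}x_{j,C}.$$
For $m\in M'$, the variable $y_m$ represents coverage by a core, and $z_{m,h}$ represents a hit within $h<D$ hops. With $(a)_+=\max\{a,0\}$, the program is
$$\Phi(w)=\min\ \|w-y\|_1+\sum_j\sum_{m\in U_j}\big(y_m-P_j(m,0)\big)_+\tag{7a}$$
subject to the following constraints for all $j,m,h$:
$$\sum_Cx_{j,C}=1,\qquad\sum_{j,C}|C|\,x_{j,C}\le B,\tag{7b}$$
$$0\le y_m\le z_{m,h}\le1,\qquad z_{m,h}\le\sum_jP_j(m,h),\tag{7c}$$
$$\sum_my_m=n_*,\qquad\sum_mz_{m,h}=n_h.\tag{7d}$$

When the program is feasible and the blocks are held fixed, $\Phi$ is convex and 1-Lipschitz in the $\ell_1$ norm. Its subgradients therefore lie in $[-1,1]^{M'}$. After the usual linearization of (7a), $w$ occurs only on the right-hand side. An optimal basic dual solution thus gives a subgradient whose bit length is polynomially bounded, independently of $w$.

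### B. Approximation Algorithm

Lemma 4 handles only $O(\mathrm{OPT}/\varepsilon)$ users, which may be far fewer than $K$. Algorithm 1 uses $w$ to learn which users need blocks. Each iteration either finds a solution that can be rounded or moves $w$ closer to the core coverage vector of the strategy we compete with.

**Algorithm 1** Block-BEDC

**Input:** a BEDC instance, a core system, and $\varepsilon$.

1. If $B<\tau/\varepsilon^2$, return an optimal strategy by enumeration.
2. Let $S^*$ be the greedy strategy for $Z$, and put $W=2Z(S^*)$.
3. Run $\lceil\varepsilon B\rceil$ greedy steps for $Y$, obtaining $S_0$. Put $M'=M\setminus\bigcup_{v\in S_0}L_v$.
4. For each $(n_*,n_0,\dots,n_{D-1})\in\{0,\dots,K\}^{D+1}$ with $n_*\le W$, set $w=0$ and repeat the following at most $K^2/\varepsilon^2+1$ times.
   - (a) Let $U$ be the $\min\{\lfloor W/\varepsilon\rfloor,|M'|\}$ users of $M'$ with the largest $w_m$. Compute its blocks by Lemma 4.
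   - (b) Solve (7). If it is infeasible, go to the next target vector.
   - (c) If $\Phi(w)>4\varepsilon W$, compute a subgradient $\xi$ at $w$, set $w\leftarrow w-(\varepsilon W/K)\xi$, and start the next iteration.
   - (d) Otherwise, draw one set $C_j$ per block, independently and with probabilities $x_{j,C}$. Put $S'=S_0\cup\bigcup_jC_j$.
   - (e) Credit each served user's benefit to one nearest server of $S'$. Keep the $\min\{B,|S'|\}$ servers with the most credit. Replace $S^*$ by this strategy if it is better, and go to the next target vector.
5. Return $S^*$.

Each linear program has size polynomial in $N^\tau$ and $K$. For fixed $D$, the expected running time is therefore $(N+K)^{\mathrm{poly}(1/\varepsilon)}$.

The greedy guarantee [2] gives $\mathrm{OPT}\le W\le2\,\mathrm{OPT}$. The gains in Step 3 are nonincreasing and sum to at most $\mathrm{OPT}$. Hence $|L_v\cap M'|\le W/(\varepsilon B)$ for every $v$, and Lemma 4 applies in Step 4(a).

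Fix any feasible strategy $O$. Let $y^O_m$ indicate that $m\in M'$ lies in a core of $O$, and let $z^O_{m,h}$ indicate that $O\cap V_h(m)\ne\emptyset$. We analyze the targets $n_*=\sum_my^O_m$ and $n_h=\sum_mz^O_{m,h}$. They are tried because $n_*\le\mathrm{OPT}\le W$.

**Lemma 5.** *For these targets, Algorithm 1 reaches Step 4(d).*

*Proof:* In any iteration, take the partition of $O$ from Lemma 4 and set $x_{j,O_j}=1$. Together with $y^O$ and $z^O$, this satisfies (7b)–(7d). By (6) and $L_v\subseteq M_v$, we have $\Phi(y^O)\le3\varepsilon W$ for the current blocks.

If $\Phi(w)>4\varepsilon W$, convexity gives $\langle\xi,w-y^O\rangle\ge\varepsilon W$. Since $\|\xi\|_2^2\le K$, the updated vector $w'$ satisfies
$$\|w'-y^O\|_2^2\le\|w-y^O\|_2^2-\varepsilon^2W^2/K .$$
The squared distance starts at no more than $K$, and $W\ge1$. So there are at most $K^2/\varepsilon^2$ updates. ■

The guarantee is expressed through the function
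$$\Gamma(y,z)=z-(z-y)e^{y/z-1}\qquad(0\le y\le z),\tag{8}$$
with $\Gamma(0,0)=0$. Note that $\Gamma(0,z)=(1-1/e)z$ and $\Gamma(z,z)=z$.

**Lemma 6.** *The function $\Gamma$ is subadditive and nondecreasing in each argument. For $0\le y\le z\le1$,*
$$1-(1-y)e^{y-z}\ge\Gamma(y,z).\tag{9}$$

*Proof:* Write $\Gamma(y,z)=zg(t)$ with $t=y/z$ and $g(t)=1-(1-t)e^{t-1}$. On $[0,1]$ we have $g'(t)=te^{t-1}\ge0$ and $g''(t)>0$. Jensen's inequality gives subadditivity. The partial derivatives of $\Gamma$ are $g'(t)$ and $g(t)-tg'(t)$. The latter is nonincreasing in $t$ and vanishes at $t=1$, so both are nonnegative.

For fixed $t$, the function $u\mapsto1-(1-tu)e^{-(1-t)u}$ is concave on $[0,1]$. Its values at $0$ and $1$ are $0$ and $g(t)$. Its value at $u=z$ is therefore at least $zg(t)$, which is (9). ■

**Lemma 7.** *For every $h<D$, the set $S'$ drawn in Step 4(d) satisfies*
$$\mathbb E\,H_h(S')\ge\Gamma\big(Y(O),H_h(O)\big)-5\varepsilon W .$$

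*Proof:* Condition on the blocks and the solution used in Step 4(d). Define $\Delta_m=(y_m-P_j(m,0))_+$ for $m\in U_j$, and $\Delta_m=y_m^2$ for $m\in M'\setminus U$. Writing $y=y_m$ and $z=z_{m,h}$, we claim that
$$\Pr[S'\cap V_h(m)=\emptyset]\le\prod_i\big(1-P_i(m,h)\big)\le(1-y)e^{y-z}+\Delta_m.\tag{10}$$
The first inequality follows from independence.

Suppose that $m\in U_j$. Put $P=P_j(m,h)$ and $y'=y-\Delta_m$, so that $0\le y'\le P_j(m,0)\le P$. Keep the factor $1-P$, and bound every other factor by $e^{-P_i(m,h)}$. By (7c), the product is at most $(1-P)e^{P-z}$. The function $u\mapsto(1-u)e^{u-z}$ is nonincreasing on $[0,1]$ and 1-Lipschitz on $[0,z]$. Replacing $P$ by $y'$ and then by $y$ proves (10).

If $m\notin U$, the product is at most $e^{-z}$. Now (10) follows from $(1-y)e^y\ge1-y^2$.

Next we bound the total error. Since $\sum_my_m\le W$, at most $|U|$ users have $y_m>\varepsilon$. We can therefore match each $m\notin U$ with $y_m>\varepsilon$ to a distinct $m'\in U$ with $y_{m'}\le\varepsilon$. The choice of $U$ gives $w_m\le w_{m'}$, and so
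$$y_m-\varepsilon\le y_m-y_{m'}\le|y_m-w_m|+|w_{m'}-y_{m'}| .$$
Thus $\sum_{m\notin U}(y_m-\varepsilon)_+\le\|w-y\|_1$. Using $y_m^2\le\varepsilon y_m+(y_m-\varepsilon)_+$, we obtain
$$\sum_{m\in M'}\Delta_m\le\varepsilon W+\Phi(w)\le5\varepsilon W.\tag{11}$$

The $c=Y(S_0)$ users outside $M'$ are served directly by $S_0$. By (10), (11) and Lemma 6,
$$\mathbb E\,H_h(S')+5\varepsilon W\ \ge\ \Gamma(c,c)+\sum_{m\in M'}\Gamma(y_m,z_{m,h})\ \ge\ \Gamma(c+n_*,\,c+n_h).$$
Finally, $Y(O)\le c+n_*$ and $H_h(O)\le c+n_h$, so monotonicity completes the proof. ■

**Theorem 8.** *Fix $D$ and $\varepsilon$. Given any BEDC instance and a core system for it, Block-BEDC runs in expected polynomial time and returns a feasible strategy $S^*$. For every feasible strategy $O$,*
$$\mathbb E\,Z(S^*)\ge\sum_{h=0}^{D-1}\Gamma\big(Y(O),H_h(O)\big)-(10D+3)\varepsilon\,\mathrm{OPT}.\tag{12}$$
*Moreover, $Z(S^*)\ge(1-1/e)\,\mathrm{OPT}$ in every run.*

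*Proof:* If Step 1 returns, the claims follow from $\Gamma(y,z)\le z$. Otherwise $B\ge\tau/\varepsilon^2$, and Step 2 gives the last claim.

The sum $\sum_j|C_j|$ has mean at most $B$. Its terms are independent and at most $\tau$, so its variance is at most $\tau B$. Hence
$$\mathbb E\,(|S'|-B)_+\le\lceil\varepsilon B\rceil+\sqrt{\tau B}\le3\varepsilon B .$$
If Step 4(e) drops any server, the $B$ servers it keeps have total credit at most $\mathrm{OPT}$. Each dropped server then has credit at most $\mathrm{OPT}/B$. So this step loses at most $3\varepsilon\,\mathrm{OPT}$ in expectation. Summing Lemma 7 over $h$ and using $W\le2\,\mathrm{OPT}$ proves (12). ■

**Theorem 9.** *Fix $\varepsilon>0$ and $D\ge2$. Consider BEDC with disk coverage and an arbitrary link graph. If some optimal strategy has local share $p$, then Block-BEDC, run with a sufficiently small accuracy parameter and without knowing $p$, has expected ratio at least*
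$$1-\frac{(D-1)(1-p)e^{p-1}}{D-1+p}-\varepsilon.\tag{13}$$
*For $D=2$ this is $\rho(p)-\varepsilon$. For $D=2$ and any rational $p\in(0,1)$, no randomized polynomial-time algorithm has expected ratio $\rho(p)+\varepsilon$ on all such instances unless $\mathcal{NP}=\mathcal{RP}$.*

*Proof:* Take $L_v=M_v$, so that $Y=H_0$. Apply Theorem 8 to the optimal strategy $O$, with accuracy at most $\varepsilon/(10D+3)$. The term $h=0$ of (12) equals $H_0(O)$. For $h\ge1$ we have $H_0(O)/H_h(O)\ge p$, so the corresponding term is at least $(1-(1-p)e^{p-1})H_h(O)$. Also, $H_h(O)\le H_{D-1}(O)$ implies
$$\sum_{h\ge1}H_h(O)\le\frac{D-1}{D-1+p}\,\mathrm{OPT}.$$
These bounds give (13).

An algorithm with expected ratio $\rho(p)+\varepsilon$ exceeds the ratio $\rho(p)+\varepsilon/2$ with probability at least $\varepsilon/2$. Repeating it would distinguish, with one-sided error, the two cases of Theorem 1 for the parameter $\varepsilon/2$. ■

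## IV. Evaluation of the Guarantee

Our evaluation is analytical. The exponent in the running time of Block-BEDC is large, and we make no claim about its practical speed.

Table II compares the guarantees for $D=2$ and disk coverage. It includes two bounds that follow from earlier work and also depend on $p$.

- The scheme of [4] can be applied to $H_0$ alone. Since $Z\ge2H_0$, this gives $2p/(1+p)$.
- If the coverage sets are pairwise disjoint, then $H_0$ is linear. The algorithm of Sviridenko, Vondrák and Ward [14] then obtains $H_0(O)+(1-1/e)H_1(O)$, up to a small error.

**Table II. Guaranteed ratios, rounded down and omitting $\varepsilon$**

| Approach | Ratio | $p=\frac14$ | $p=\frac12$ | $p=\frac34$ |
|---|---|---|---|---|
| 2-BEDC [1] | $\frac23(1-1/e)$ | 0.421 | 0.421 | 0.421 |
| Greedy [2] | $1-1/e$ | 0.632 | 0.632 | 0.632 |
| Direct hits only, via [4] | $\frac{2p}{1+p}$ | 0.400 | 0.666 | 0.857 |
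| Via [14], disjoint coverage only | $1-\frac1{e(1+p)}$ | 0.705 | 0.754 | 0.789 |
| **Block-BEDC** | $\rho(p)$ | **0.716** | **0.797** | **0.888** |

For every $p\in(0,1)$ we have $(1-p)e^{p-1}<\min\{1/e,\,1-p\}$, so $\rho(p)$ is strictly larger than every other row.

Intermediate values of $p$ occur in the experiments of [1]. With 100 users and edge density 1, their Set #2.2 has average optimal benefit 132.7 and hit ratio 88.62%. These averages correspond to $p\approx0.50$.

## V. Related Work

Xia et al. introduced BEDC [1] and later studied constrained caching over edge server graphs [15]. The general ratio $1-1/e$ is due to Nemhauser, Wolsey and Fisher [2], and its optimality to Feige [3]. Ageev and Sviridenko [16] exceed it when each element lies in few sets. Filmus, Schwartz and Smal [17] exceed it when the budget is a constant fraction of the number of sets. Those parameters are unrestricted here, so their bounds and ours are complementary.

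Chaplick et al. [4] gave a local-search approximation scheme for maximum coverage by disks and related objects. Bhore, Chan and Manurangsi [5] obtained $1-1/e+\Omega(1)$ for set systems with linear 2-shallow cell complexity. Arbitrary links destroy the structure needed by both results. The closest precedent for treating two parts of an objective with different factors is [14], where the part that suffers no loss is linear. In Theorem 9 that part is a disk coverage function, and its presence also improves the factor on the other part. Some assumption on the coverage sets is necessary, since an instance without links has $p=1$ and can be an arbitrary maximum coverage instance.

Several of our tools come from earlier work. Independent rounding of configuration programs was applied to assignment and caching by Fleischer et al. [18]. The loop in Step 4 is a subgradient version of the round-or-cut method [19]. The remotes in Theorem 1 follow Feige's partition systems [3]. The tuple step is in the spirit of Moshkovitz's fortification [20], and decoding by low-degree influences follows Khot et al. [21]. The new results are the combined guarantee (12) and the matching curve (1).

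## VI. Conclusion

For one-hop BEDC with disk coverage and arbitrary links, the approximation threshold at every rational local share $p\in(0,1)$ is $1-(1-p)e^{p-1}/(1+p)$, assuming $\mathcal{NP}\ne\mathcal{RP}$. In this setting the barrier $1-1/e$ is therefore tight only as the share of direct hits tends to zero. It remains open to determine the threshold for $D\ge3$ and to attain the curve with a practical running time.
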